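\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{A Primal Recovery Result for Constrained POMDPs with Cooperative Agents on Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong duality for cooperative multi-agent constrained POMDPs holds over lotteries that all agents observe. A single minimizer of the Lagrangian can still be far from feasible. This work shows that the obstacle disappears in large heterogeneous teams if random walk on the interaction network is recurrent. The setting has $N$ agents, $o(N)$ constraints, discounted costs made of bounded local terms, and interactions of bounded mean-square strength. Each agent uses boundedly many resources, whose unit costs carry independent Gaussian perturbations of a fixed, arbitrarily small size. With high probability, every near-minimizer of the Lagrangian at a bounded, near-optimal multiplier is nearly feasible and nearly optimal. The error per agent is at most a constant times the fourth root of the walk's mean escape rate. The result covers transition-independent teams on all planar graphs of bounded degree, and its conclusion fails on the cubic lattice. The proof extends the Aizenman--Wehr rounding theorem, for Gaussian disorder, from low-dimensional lattices to recurrent networks.
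\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{onstrained} Markov decision processes \cite{altman} and their partially observed versions are usually solved by putting a price, or Lagrange multiplier, on each constraint. Khan and Subramanian \cite{ks} proved strong duality for the cooperative multi-agent constrained POMDP (MA-C-POMDP), in which the agents act on different information. Their aim was to support primal-dual algorithms such as that of \cite{ks2}.

Their theorem concerns \emph{mixtures}: before time $1$, the team draws its policy-profile from a lottery that every agent observes. An unconstrained solver, run at the optimal prices, returns one policy-profile that nearly minimizes the Lagrangian. Strong duality does not say that this profile is useful.

To see what can go wrong, let each traffic-light controller in a city commit to one of two modes. One mode performs better but uses power, the power budget covers half of the controllers, and neighbors in different modes pay a penalty. The optimal mixture tosses one coin for the whole city. One outcome spends twice the budget and the other leaves it unused. At the optimal price these two outcomes are the only minimizers of the Lagrangian, however large the city is.

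The agents in this example are exactly alike. We ask whether the difficulty survives when their unit costs differ slightly. It turns out to depend on the network. If random walk on the network is recurrent, then prices alone lead a large team to a nearly feasible and nearly optimal profile, and no lottery is needed.

\subsection{Related Work}
\subsubsection{Primal Recovery}
The gaps left by Lagrangian minimizers were already noted by Everett \cite{everett}. In convex problems they are repaired by averaging or combining several responses \cite{nedic,mara}. For a team, averaging policy-profiles amounts to a common lottery, and without one the duality gap can be positive \cite{chen}. Another repair makes the multiplier part of the state \cite{calvo}. If the agents interact only through the constraints, the duality gap per agent vanishes by the Shapley--Folkman lemma \cite{aubin}, and Lagrangian minimizers can be used directly under uniqueness assumptions \cite{vujanic}. These last results need a separable objective. That is not available in networked models \cite{nair,qu}, to which Lagrangian methods are nevertheless applied \cite{amaya}.

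\subsubsection{Disordered Systems}
In statistical physics, a corner of the dual function is a first-order phase transition. Imry and Ma \cite{imryma} predicted, and Aizenman and Wehr \cite{aw} proved, that weak disorder removes such transitions on $\mathbb Z$ and $\mathbb Z^2$. For general systems on $\mathbb Z^2$, Dario, Harel and Peled \cite{dhp} obtained the rate $(\log\log \ell)^{-1/4}$ in a box of side $\ell$. Much more is known for the random-field Ising model on $\mathbb Z^2$, by methods that use its monotonicity \cite{dingxia,dingwirth}. On $\mathbb Z^3$ the transition of that model survives \cite{imbrie,dingzhuang}. Recurrence is known to forbid the breaking of a \emph{continuous} symmetry in systems without disorder \cite{cassi,merkl}. We know of no earlier result that derives the Imry--Ma effect from recurrence.

\subsection{Contribution}
Theorem \ref{thm:main} bounds the constraint violation and the suboptimality of \emph{every} approximate Lagrangian minimizer at a bounded, approximately optimal multiplier. It assumes bounded local costs and Gaussian heterogeneity. The network enters through two numbers: the mean-square strength of the interactions and the mean escape rate of a random walk. No convexity, monotonicity or symmetry is assumed, and the bound does not depend on the sizes of the state, observation or action spaces. Under Slater's condition, the theorem also bounds the duality gap without common randomness. Theorem \ref{thm:cubic} shows that primal recovery can fail on the cubic lattice.

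The main tool, Proposition \ref{prop:rounding}, is a quantitative rounding theorem on an arbitrary weighted graph. It also applies to finite spin systems at every temperature (Corollary \ref{cor:spin}). Its rate is a power of a single logarithm on all planar graphs of bounded degree with bounded couplings. It even covers some networks on which the usual Imry--Ma comparison of boundary and volume suggests the opposite conclusion (Remark \ref{rem:beyond}).

\subsection{Organization}
Section \ref{sec:model} describes the model and Section \ref{sec:opt} the optimization problem. Section \ref{sec:main} contains the results on primal recovery, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:facts} lists the known results that are used. Appendix \ref{app:rounding} proves the rounding theorem.

\subsection{Notation}
\begin{itemize}
\item $[N]=\{1,\dots,N\}$. Inequalities between vectors and the positive part $z^+$ are taken coordinate by coordinate. The all-ones vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator of a set $I$.
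\item The letter $e$ denotes an unordered pair $\{x,y\}$ of distinct agents, with an arbitrary fixed orientation, and $\nabla_e f=f_x-f_y$. The pairs with exactly one end in $I$ form the set $\partial I$.
\item For matrices, $\|\cdot\|_F$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $\mathrm{Id}$ is the identity.
\item Apart from the network quantities of Section \ref{sec:model}, Appendix \ref{app:rounding} has its own notation.
\end{itemize}

\section{Model}\label{sec:model}
We consider the MA-C-POMDP of \cite{ks} with $N$ agents, $K$ constraints and discount factor $\alpha\in(0,1)$. It has the following components.
\begin{itemize}
\item \textbf{Dynamics}: The state $S_t$ lies in a topological space $\mathcal S$. The joint observation $O_t=(O_t^{(0)},\dots,O_t^{(N)})$ lies in a countable set, and the joint action $A_t=(A_t^{(1)},\dots,A_t^{(N)})$ in a finite set $\mathcal A$. The law of $(S_1,O_1)$ is fixed. The pair $(S_{t+1},O_{t+1})$ is drawn from a kernel that depends on $(S_t,A_t)$.

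\item \textbf{Policy-Profiles}: Agent $n$ knows the common observations $O^{(0)}$, its own observations $O^{(n)}$ and its own past actions. A behavioral policy maps this history to a distribution over its actions. A policy-profile $u\in\mathcal U$ assigns a policy to each agent, and the agents randomize independently.

\item \textbf{Immediate Costs}: Agent $n$ has a local cost $c_n$ and resource uses $d_{n,1},\dots,d_{n,M}$, some of which may be identically zero. The use $d_{n,i}$ counts toward constraint $k(n,i)\in[K]$. The objective cost and the $k$-th constraint cost are
\begin{equation}\label{eq:costs}
c=\sum_{n=1}^N\Big(c_n+\eta\sum_{i=1}^M\xi_{n,i}\,d_{n,i}\Big),\qquad
d_k=\sum_{(n,i):\,k(n,i)=k}d_{n,i}.
\end{equation}
Thus $\eta\xi_{n,i}$ is the idiosyncratic part of a unit cost. The array $\xi$ is drawn once and is known at the planning stage.

\begin{assumption}[Bounded Costs and Heterogeneity]\label{as:costs}
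The functions $c_n,d_{n,i}:\mathcal S\times\mathcal A\to[0,1]$ are measurable, $\eta\in(0,1]$, and the $\xi_{n,i}$ are independent standard Gaussians. The dynamics and the functions $c_n,d_{n,i}$ do not depend on $\xi$.
\end{assumption}

\item \textbf{Discounted Costs}: Let
\[
C_n(u)=(1-\alpha)\,\E^{(u)}\Big[\sum_{t\ge1}\alpha^{t-1}c_n(S_t,A_t)\Big]\in[0,1].
\]
Define $D_{n,i}(u)$, $C(u)$ and $D(u)\in\R^K$ in the same way, with $\xi$ held fixed.

\item \textbf{Interaction Network}: The network records how much the local costs change when two profiles are joined along a boundary. Given numbers $J_{n,e}\ge0$ that do not depend on $\xi$, put
\[
\rho_n(I)=\sum_{e\in\partial I}J_{n,e},\qquad J_e=\sum_{n=1}^N J_{n,e}.
\]

\begin{assumption}[Locality]\label{as:local}
Let $u^0,u^1\in\mathcal U$ and $I\subseteq[N]$. Let $u$ give the agents in $I$ their policies from $u^1$ and the other agents their policies from $u^0$. Then, for all $n$ and $i$, with $j=\mathbf 1_I(n)$,
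\[
|C_n(u)-C_n(u^j)|\le\rho_n(I),\qquad |D_{n,i}(u)-D_{n,i}(u^j)|\le\rho_n(I).
\]
\end{assumption}

\item \textbf{Random Walk}: Choose conductances $w_e\ge0$, with $w_e>0$ whenever $J_e>0$. On a graph, the default choice is $w_e=1$ on the edges and $w_e=0$ elsewhere. The \emph{interaction strength} is
\begin{equation}\label{eq:Jbar}
\bar J=\max\Big\{1,\Big(\frac1N\sum_{e:\,J_e>0}\frac{J_e^2}{w_e}\Big)^{1/2}\Big\}.
\end{equation}
Let $\Delta$ be the Laplacian, so that $\ip{f}{\Delta f}=\sum_e w_e(\nabla_e f)^2$. For $\delta\in(0,1]$, the Green function and the \emph{mean escape rate} are
\begin{equation}\label{eq:theta}
G_\delta=(\Delta+\delta\,\mathrm{Id})^{-1},\qquad
\theta(\delta)=\frac1N\sum_{n=1}^N\min\Big\{1,\frac1{G_\delta(n,n)}\Big\}.
\end{equation}
Here $G_\delta(n,n)$ is the expected time spent at $n$ by a walk that starts at $n$, crosses $e$ at rate $w_e$, and is killed at rate $\delta$. Note that $\delta\le\theta(\delta)\le1$.
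\end{itemize}

\begin{dfn}\label{dfn:rec}
A sequence of networks with $N\to\infty$ is \emph{recurrent} if $\lim_{\delta\to0}\limsup_{N\to\infty}\theta(\delta)=0$.
\end{dfn}

This holds whenever the networks converge locally to a network that is recurrent in the usual sense. It also holds for every sequence of planar graphs of bounded degree (Proposition \ref{prop:escape}).

Two standard classes of models \cite{nair,qu} satisfy Assumption \ref{as:local} with explicit weights, which are given in Lemma \ref{lem:local}.

\begin{dfn}\label{dfn:driven}
The model is \emph{locally driven} on a graph with vertex set $[N]$ if $S_t=(S_t^{(0)},\dots,S_t^{(N)})$ and the following hold for an i.i.d.\ noise sequence $W_t$ independent of $(S_1,O_1)$.
\begin{enumerate}
\item $(S^{(0)}_{t+1},O^{(0)}_{t+1})$ is a function of $(S_t^{(0)},W_t)$.
\item $(S^{(n)}_{t+1},O^{(n)}_{t+1})$ is a function of $(S_t^{(0)},W_t)$ and the current states and actions of $n$ and its neighbors.
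\item $c_n$ and $d_{n,i}$ depend only on $S^{(0)}$ and the states and actions of $n$ and its neighbors.
\end{enumerate}
It is \emph{transition-independent} if, in addition, the neighbors do not enter in 2).
\end{dfn}

\section{Optimization Problem}\label{sec:opt}
A mixture is a probability measure $\mu$ on $\mathcal U$. Its costs are $\widehat C(\mu)=\int C\,d\mu$ and $\widehat D(\mu)=\int D\,d\mu$. For a threshold $\breve D\in\R^K$, the team's problem is
\begin{equation}\label{eq:problem}
\text{minimize }\widehat C(\mu)\quad\text{subject to }\widehat D(\mu)\le\breve D.
\end{equation}
Its optimal value is $\underline C$. For $\lambda\in\R^K$, the Lagrangian and the dual function are
\[
L(u,\lambda)=C(u)+\ip{\lambda}{D(u)-\breve D},\qquad q(\lambda)=\inf_{u\in\mathcal U}L(u,\lambda).
\]
Strong duality (Proposition \ref{prop:ks}) states that $\underline C=\sup_{\lambda\ge0}q(\lambda)$. A primal-dual method aims to produce a pair of the following kind.

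\begin{dfn}
A pair $(u,\lambda)$ with $u\in\mathcal U$ and $\lambda\ge0$ is \emph{$\epsilon$-accurate} if
\[
L(u,\lambda)\le q(\lambda)+\epsilon N\qquad\text{and}\qquad q(\lambda)\ge\sup_{\lambda'\ge0}q(\lambda')-\epsilon N.
\]
\end{dfn}

The next assumption is needed only in part (c) of Theorem \ref{thm:main}.

\begin{assumption}[Slater's Condition]\label{as:slater}
There are $\zeta>0$ and a mixture $\mu$ with $\widehat D(\mu)\le\breve D-\zeta N\mathbf 1$.
\end{assumption}

\section{Primal Recovery on Recurrent Networks}\label{sec:main}

\begin{thm}[Primal Recovery]\label{thm:main}
Let Assumptions \ref{as:costs} and \ref{as:local} hold, and let $b\ge1$ and $\epsilon\in(0,1)$. Put
\begin{equation}\label{eq:r}
r=\kappa\,\eta^{-1}\,\bar J^{1/2}\,\theta(\sqrt\epsilon)^{1/4},
\end{equation}
where $\kappa$ is a suitable constant that depends only on $M$ and $b$. With probability at least
\begin{equation}\label{eq:prob}
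1-2\Big(1+\frac{(b+2)M}{\epsilon}\Big)^{K}\exp\Big(-\frac{\epsilon^2N}{2M}\Big)
\end{equation}
over $\xi$, the following statements hold simultaneously for all thresholds $\breve D$.
\begin{enumerate}
\item[(a)] Every $\epsilon$-accurate pair $(u,\lambda)$ with $\|\lambda\|_\infty\le b$ satisfies
\begin{equation}\label{eq:recovery}
\|(D(u)-\breve D)^+\|_1\le rN\qquad\text{and}\qquad |C(u)-\underline C|\le rN.
\end{equation}
\item[(b)] If $(\mu^\star,\lambda^\star)$ is a saddle point of \eqref{eq:problem} with $\|\lambda^\star\|_\infty\le b$, then $\mu^\star$-almost every profile $u$ satisfies \eqref{eq:recovery}.
\item[(c)] Suppose that Assumption \ref{as:slater} holds with $\zeta\ge\max\{2r,\,2(1+M)/b\}$, and that $\|\xi\|_1\le MN$. Then the problem with threshold $\breve D-rN\mathbf 1$ has an optimal multiplier, at which the Lagrangian has a minimizer in $\mathcal U$. Every such minimizer satisfies
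\[
D(u)\le\breve D\qquad\text{and}\qquad C(u)\le\underline C+(1+b)\,rN.
\]
In particular, the duality gap without common randomness is at most $(1+b)rN$.
\end{enumerate}
\end{thm}

The condition $\|\xi\|_1\le MN$ in (c) fails with probability at most $\exp(-MN/50)$, by Proposition \ref{prop:conc}.

\begin{proof}
Let $g(\lambda)=\inf_u\{C(u)+\ip{\lambda}{D(u)}\}$, so that $q(\lambda)=g(\lambda)-\ip{\lambda}{\breve D}$. Let $\bar g(\lambda)$ be the expectation of $g(\lambda)$ over $\xi$.

As a function of $\xi$, $g(\lambda)$ is $\sqrt{MN}$-Lipschitz in the Euclidean norm. As functions of $\lambda$, both $g$ and $\bar g$ are $MN$-Lipschitz in the norm $\|\cdot\|_\infty$. Apply Proposition \ref{prop:conc}, with deviation $\epsilon N$, at each point of a grid of spacing $\epsilon/M$ in $[-1,b+1]^K$. With the probability in \eqref{eq:prob},
\begin{equation}\label{eq:uniform}
|g(\lambda)-\bar g(\lambda)|\le3\epsilon N\qquad\text{for all }\lambda\in[-1,b+1]^K.
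\end{equation}
This event does not involve $\breve D$, and we assume that it occurs.

(a) Put $z=D(u)-\breve D$ and $s=\eta\sqrt\epsilon/(2M)$. Let $y\in[-1,1]^K$ satisfy $\lambda+sy\ge0$. Accuracy of the pair gives
\begin{align*}
q(\lambda-sy)&\le L(u,\lambda)-s\ip yz\le q(\lambda)+\epsilon N-s\ip yz,\\
q(\lambda+sy)&\le q(\lambda)+\epsilon N.
\end{align*}
The functions $q$ and $g$ have the same second differences. Adding the two inequalities and using \eqref{eq:uniform}, we obtain
\[
s\ip yz\le 2\bar g(\lambda)-\bar g(\lambda+sy)-\bar g(\lambda-sy)+14\epsilon N.
\]
We have $\epsilon/s=2M\sqrt\epsilon/\eta$ and $\sqrt\epsilon\le\theta(\sqrt\epsilon)^{1/4}$. Hence Lemma \ref{lem:second} gives
\begin{equation}\label{eq:yz}
\ip yz\le r_0N,\qquad r_0=(\kappa_1+28M)\,\eta^{-1}\bar J^{1/2}\theta(\sqrt\epsilon)^{1/4}.
\end{equation}

Let $y$ be the indicator of $\{k:z_k>0\}$. Then $\|z^+\|_1\le r_0N$, and so $\ip\lambda z\le br_0N$. Next let $y=-\lambda/b$, which is allowed because $s\le b$. Then $-\ip\lambda z\le br_0N$.

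By accuracy and strong duality, $|L(u,\lambda)-\underline C|\le\epsilon N\le r_0N$. Since $C(u)=L(u,\lambda)-\ip\lambda z$, both bounds in \eqref{eq:recovery} hold with $r=(1+b)r_0$. This defines $\kappa$.

(b) At a saddle point, $\int L(u,\lambda^\star)\,\mu^\star(du)=q(\lambda^\star)=\underline C$. The integrand is at least $q(\lambda^\star)$, so it equals $q(\lambda^\star)$ almost everywhere. For such $u$, the pair $(u,\lambda^\star)$ is $0$-accurate and (a) applies.

(c) The tightened problem satisfies Slater's condition with margin $\zeta/2$. Its dual function is $q'(\lambda)=q(\lambda)+rN\|\lambda\|_1$ for $\lambda\ge0$. Proposition \ref{prop:ks} gives an optimal multiplier $\lambda$ and a minimizer $u$. With $\mu$ as in Assumption \ref{as:slater},
\[
\inf_{\mathcal U} C=q'(0)\le q'(\lambda)\le\widehat C(\mu)-\tfrac12\zeta N\|\lambda\|_1.
\]
The oscillation of $C$ is at most $N+\|\xi\|_1\le(1+M)N$. Therefore $\|\lambda\|_1\le2(1+M)/\zeta\le b$. Part (a), applied to the tightened problem, gives $D(u)\le\breve D$ and
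\[
C(u)\le q'(\lambda)+rN\le\underline C+(1+b)rN.\qedhere
\]
\end{proof}

\begin{lem}[Second Differences of the Mean Dual Function]\label{lem:second}
Let Assumptions \ref{as:costs} and \ref{as:local} hold, and let $s=\eta\sqrt\epsilon/(2M)$. There is $\kappa_1$, depending only on $M$ and $b$, such that for all $\lambda\in[0,b]^K$ and $y\in[-1,1]^K$,
\[
2\bar g(\lambda)-\bar g(\lambda+sy)-\bar g(\lambda-sy)\le\kappa_1\,sN\,(\bar J/\eta)^{1/2}\,\theta(\sqrt\epsilon)^{1/4}.
\]
\end{lem}

\begin{proof}
For $z\in\R^{N\times M}$, let $\bar F(z)$ be the value of $\bar g(\lambda)/\eta$ when $\xi$ is replaced by $\xi+z$. This function is concave, so $\Phi(z)=2\bar F(0)-\bar F(z)-\bar F(-z)$ is convex. By \eqref{eq:costs}, the quantity to be bounded is $\eta\Phi(z)$ with $z_{n,i}=s\,y_{k(n,i)}/\eta$.

Let $z^i$ keep column $i$ of $z$ and be zero elsewhere. Then $\Phi(z)\le M^{-1}\sum_i\Phi(Mz^i)$ and $\|Mz^i\|_\infty\le\sqrt\epsilon/2$.

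Fix $i$ and condition on the other columns of $\xi$. To a profile $u$ associate the point whose two coordinates at $n$ are
\[
\eta^{-1}\Big(C_n(u)+\sum_{j}\lambda_{k(n,j)}D_{n,j}(u)\Big)+\sum_{j\ne i}\xi_{n,j}D_{n,j}(u)
\qquad\text{and}\qquad D_{n,i}(u).
\]
By Assumption \ref{as:local}, these points satisfy the hypothesis of Proposition \ref{prop:rounding} with weights $Z_nJ_{n,e}$, where
\[
Z_n=\eta^{-1}(1+Mb)+\sum_{j\ne i}|\xi_{n,j}|\ge1.
\]
Let $\bar J'$ be the corresponding value of \eqref{eq:Jbar}. The $L^2$ norm of $Z_n$ is at most $M(b+1)/\eta$. Minkowski's inequality therefore gives $\E[\bar J'^2]\le2\,(M(b+1)\bar J/\eta)^2$.

Apply Proposition \ref{prop:rounding} with $\delta=\sqrt\epsilon$, and remove the conditioning by Jensen's inequality. This yields
\[
\Phi(Mz^i)\le\kappa_0\sqrt\epsilon\,N\,\big(2M(b+1)\bar J/\eta\big)^{1/2}\,\theta(\sqrt\epsilon)^{1/4}.
\]
Since $\eta\sqrt\epsilon=2Ms$, the lemma follows.
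\end{proof}

The next lemma is a form of the exponential decay property of \cite{qu}. Write $\dist(n,e)$ for the graph distance from $n$ to the nearer end of $e$.

\begin{lem}[Locality of Networked Models]\label{lem:local}
A locally driven model satisfies Assumption \ref{as:local} with $J_{n,e}=\alpha^{\dist(n,e)}$ on the edges of its graph. A transition-independent model satisfies it with $J_{n,e}=1$ on the edges that contain $n$. All other $J_{n,e}$ are zero.
\end{lem}

\begin{proof}
Use the notation of Assumption \ref{as:local}. Let $R\in[1,\infty]$ be the distance from $n$ to the nearest agent on the other side of $\partial I$. The profiles $u$ and $u^j$ agree at all agents within distance $R-1$ of $n$. Run both with the same initial condition, noise and private random numbers.

By induction on $t$, the states, histories and actions at time $t$ agree at all agents within distance $R-t$ of $n$. So the immediate costs of $n$ agree for $t\le R-1$, and its discounted costs differ by at most $\alpha^{R-1}$. If $R$ is finite, some edge $e\in\partial I$ has $\dist(n,e)=R-1$. This proves the first claim.

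In a transition-independent model, the trajectory of an agent depends only on its own policy. The costs of $n$ therefore agree unless $R=1$, in which case an edge of $\partial I$ contains $n$.
\end{proof}

\begin{cor}[Recurrent and Planar Networks]\label{cor:rec}
Let Assumption \ref{as:costs} hold, and fix $M$ and $b$.
\begin{enumerate}
\item[(a)] Consider models that satisfy Assumption \ref{as:local} on a recurrent sequence of networks, with $\eta$ fixed, $\bar J$ bounded and $K=o(N)$. For every sequence $\epsilon_N\to0$ there is a sequence $r_N\to0$ with the following property. With probability tending to one, all $\epsilon_N$-accurate pairs with $\|\lambda\|_\infty\le b$ satisfy \eqref{eq:recovery} with $r=r_N$.
\item[(b)] Consider locally driven models on planar graphs of bounded degree. Suppose either that they are transition-independent, or that balls of radius $t$ contain at most $B\beta^t$ agents, where $\alpha\beta<1$. Then \eqref{eq:r} is $O\big(\eta^{-1}(\log(1/\epsilon))^{-1/4}\big)$, uniformly in $N$ and $K$.
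\end{enumerate}
\end{cor}

\begin{proof}
(a) For fixed $\epsilon$, the probability \eqref{eq:prob} tends to one, and $\epsilon_N$-accurate pairs are eventually $\epsilon$-accurate. By recurrence, $\limsup_N r$ tends to zero with $\epsilon$. Now let $\epsilon$ decrease slowly enough with $N$.

(b) By Lemma \ref{lem:local}, $J_e=2$ in the first case and $J_e\le2B/(1-\alpha\beta)$ in the second. So $\bar J$ is bounded for unit conductances, and Proposition \ref{prop:escape}(b) applies.
\end{proof}

Heterogeneity cannot be dropped from this result, as the example in Section \ref{sec:intro} shows. The same example shows that recurrence cannot simply be dropped either.

\begin{thm}[Failure on the Cubic Lattice]\label{thm:cubic}
There is $\eta_0>0$ with the following property. On each cube $\{-\ell,\dots,\ell\}^3$ there is a transition-independent model with $K=M=1$ and $\breve D=N/2$ such that, for every $\eta\in(0,\eta_0]$, with probability at least $0.9$ some $N^{-1/3}$-accurate pair $(u,1/2)$ has $D(u)-\breve D\ge N/4$.
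\end{thm}

\begin{proof}
Observations are trivial. The first action of agent $n$ is a mode $\sigma_n\in\{0,1\}$, which its local state then stores forever. At all times,
\[
d_{n,1}=\sigma_n,\qquad c_n=\tfrac12(1-\sigma_n)+\tfrac1{12}\,\#\{m\text{ adjacent to }n:\sigma_m\ne\sigma_n\}.
\]
Put $x_n=2\sigma_n-1$. Up to a term that does not depend on the modes, a deterministic profile has
\[
12\,L(u,\tfrac12)=-\sum_{\text{edges }\{m,n\}}x_mx_n+6\eta\sum_n\xi_{n,1}x_n.
\]
This is the energy of the random-field Ising model. Let $u^+$ and $u^-$ be its ground states with plus and minus boundary conditions. The boundary terms have absolute value at most $6N^{2/3}$, so $L(u^\pm,\frac12)\le q(\frac12)+N^{2/3}$.

For small $\eta$, Proposition \ref{prop:rfim} and Markov's inequality show that $D(u^+)\ge3N/4$ and $D(u^-)\le N/4$ with probability at least $0.92$. On this event, $q(\lambda)\le L(u^-,\frac12)$ for $\lambda\ge\frac12$, and $q(\lambda)\le L(u^+,\frac12)$ for $\lambda\le\frac12$. Hence $(u^+,\frac12)$ is $N^{-1/3}$-accurate.
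\end{proof}

\section{Conclusion}\label{sec:conclusion}
Consider a large team with bounded local costs and weak Gaussian heterogeneity, on a recurrent network of bounded interaction strength. If the constraints are few and their prices are bounded, then solving the unconstrained problem at the right prices nearly solves the constrained one. Neither a common lottery nor an average of iterates is needed. On the cubic lattice this can fail.

Three limitations remain. The constants are large, and the exponent $1/4$ is not claimed to be optimal. The proof uses the Gaussian law. Finally, recurrence is shown to be sufficient, and we do not claim that it is necessary on every family of networks.

\appendices
\section{Helpful Facts and Results}\label{app:facts}

\begin{prop}[Strong Duality \cite{ks}]\label{prop:ks}
Consider an MA-C-POMDP with countable observations, finite actions and bounded costs. For $\lambda\ge0$, the function $L(\cdot,\lambda)$ is lower semi-continuous on the compact space $\mathcal U$. Moreover, $\underline C=\sup_{\lambda\ge0}q(\lambda)$. Under Slater's condition, the function $(\mu,\lambda)\mapsto\int L(u,\lambda)\,\mu(du)$ has a saddle point, and the supremum is attained.
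\end{prop}

\begin{prop}[Gaussian Concentration \cite{blm}]\label{prop:conc}
If $f$ is $\Lambda$-Lipschitz and $\xi$ is a standard Gaussian vector, then $\pr(f(\xi)-\E f(\xi)>t)\le\exp(-t^2/(2\Lambda^2))$ for $t>0$.
\end{prop}

\begin{prop}[Escape Rates]\label{prop:escape}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the networks, rooted at a uniformly chosen agent, converge locally in the sense of \cite{bs} to a locally finite network that is almost surely recurrent. Then the sequence is recurrent.
\item[(b)] On planar graphs with unit conductances, $\theta(\delta)=O(1/\log(1/\delta))$. The constant depends only on the maximum degree.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $1/G_\delta(n,n)=\min\{\ip f{\Delta f}+\delta\|f\|_2^2:f_n=1\}$. This is at most the effective conductance from $n$ to the complement of its ball of radius $t$, plus $\delta$ times the size of that ball. Truncate at $1$ and average over $n$. Then let $N\to\infty$, $\delta\to0$ and $t\to\infty$, in this order. In a recurrent network the effective conductance tends to zero \cite{lp}.

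(b) Gurel-Gurevich and Nachmias \cite{ggn} proved the following for finite planar graphs of maximum degree $d$. Simple random walk from a uniform vertex avoids its starting point during steps $1,\dots,T$ with probability $O_d(1/\log T)$, for $T\ge2$.

Now $1/G_\delta(n,n)=\delta+\deg(n)\,p_n$, where $p_n$ is the probability that the walk, after leaving $n$, is killed before it returns. Each step is killed with probability at most $\delta$. Hence $\theta(\delta)\le\delta+d\,\delta T+O_d(1/\log T)$. Take $T=\lceil\delta^{-1/2}\rceil$.
\end{proof}

\begin{prop}[Order in Three Dimensions \cite{imbrie,dingzhuang}]\label{prop:rfim}
Consider the ground state of the Gaussian random-field Ising model on $\{-\ell,\dots,\ell\}^3$ with plus boundary condition. If the field strength is below an absolute constant, then each spin equals $-1$ with probability at most $1/100$.
\end{prop}

For the central spin, this is Theorem 1.1 of \cite{dingzhuang} at zero temperature. For any other spin, compare with a larger cube centered at that spin, and use the monotonicity of the plus ground state in the domain.

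\section{A Rounding Theorem for Recurrent Networks}\label{app:rounding}
Let $V=[N]$, and let $J_{v,e}$, $\rho_v$, $w_e$, $\bar J$, $G_\delta$ and $\theta$ be as in Section \ref{sec:model}.

\begin{prop}[Rounding Theorem]\label{prop:rounding}
Let $\mathcal P$ be a non-empty bounded set of points $p=(c_v,d_v)_{v\in V}$ with $|d_v|\le1$. Suppose that for all $p^0,p^1\in\mathcal P$ and $S\subseteq V$ there is $p\in\mathcal P$ such that
\begin{equation}\label{eq:splice}
c_v\le c_v^{j}+\rho_v(S),\qquad |d_v-d_v^{j}|\le\rho_v(S)\qquad\text{for all }v\text{, with }j=\mathbf 1_S(v).
\end{equation}
For a standard Gaussian vector $\xi\in\R^V$, put
\[
H(p,\xi)=\sum_v(c_v+\xi_vd_v),\qquad F(\xi)=\inf_{p\in\mathcal P}H(p,\xi),\qquad \bar F(z)=\E F(\xi+z).
\]
There is an absolute constant $\kappa_0$ such that, for all $\delta\in(0,1]$ and $\|z\|_\infty\le\delta/2$,
\begin{equation}\label{eq:rounding}
2\bar F(0)-\bar F(z)-\bar F(-z)\le\kappa_0\,\delta N\,\bar J^{1/2}\,\theta(\delta)^{1/4}.
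\end{equation}
\end{prop}

The idea is as follows. A corner of $\bar F$ gives two near-minimizers with different values of $d$. We use the one with larger $d$ on a random set $S$ where $\xi$ tends to be negative. If the Green function is of order $R$, then $S$ can be chosen so that the gain is of order $\sqrt R$ times the boundary cost.

The difficulty is that the near-minimizers themselves depend on $\xi$ in an unknown way. We therefore compute them for a second Gaussian vector $\xi'$, which is close to $\xi$ but independent of $S$. If $\xi$ is correlated with $S$ at strength $a$, the gain is proportional to $a$, while the loss from using $\xi'$ is proportional to $a^2$.

Choosing a region scale by scale according to the field is an idea used by Ding and Wirth \cite{dingwirth} for the Ising model on $\mathbb Z^2$. Multiscale test functions of this kind go back to \cite{akt}. Completing a martingale to a Gaussian vector is a known device; see, for example, \cite{eldanlehec}.

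\begin{proof}[Proof of Proposition \ref{prop:rounding}]
Replacing $\mathcal P$ by its closure preserves $F$ and \eqref{eq:splice}. Let $p^1(\xi)$ and $p^0(\xi)$ be the lexicographically first minimizers of $H(\cdot,\xi-z)$ and $H(\cdot,\xi+z)$, respectively. These are Borel functions of $\xi$, and
\begin{equation}\label{eq:near}
H(p^j(\xi),\xi)\le F(\xi)+2\|z\|_1\le F(\xi)+\delta N,\qquad j=0,1.
\end{equation}
Also $F(\xi)\le F(\xi-z)+\ip z{d^1(\xi)}$ and $F(\xi)\le F(\xi+z)-\ip z{d^0(\xi)}$. Put $m_v=\E[d_v^1(\xi)-d_v^0(\xi)]$. The left side of \eqref{eq:rounding} is then at most $\frac\delta2\sum_v|m_v|$.

Changing the signs of $d_v$, $\xi_v$ and $z_v$ together preserves the hypotheses and changes the sign of $m_v$. So we may assume that $m_v\in[0,2]$ for all $v$.

Write $\theta=\theta(\delta)$. Fix $m\in(0,2]$ and put $R_0=4\bar J/(m^2\sqrt\theta)\ge1$. By \eqref{eq:theta}, at most $R_0\theta N$ vertices have $G_\delta(v,v)<R_0$. For the remaining vertices, apply Lemma \ref{lem:count} with $R=R_0,2R_0,4R_0,\dots$ and sum. With absolute constants,
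\[
\frac{\#\{v:m_v\ge m\}}N\le R_0\theta+O\Big(\frac{\bar J^2}{m^4R_0}+\frac{\sqrt\delta}{m^2\sqrt{R_0}}\Big)=O\Big(\frac{\bar J\sqrt\theta}{m^2}\Big).
\]
The last step uses $\delta\le\theta$, $R_0\ge1$ and $\bar J\ge1$. The left side is also at most $1$. Integrating over $m$ gives $N^{-1}\sum_vm_v=O(\bar J^{1/2}\theta^{1/4})$.
\end{proof}

\begin{lem}[Few Vertices Have a Large Jump]\label{lem:count}
In the setting of the preceding proof, let $m\in(0,2]$ and $R>0$. Let $U$ be the set of vertices with $m_v\ge m$ and $R\le G_\delta(v,v)\le2R$. Then, with an absolute constant,
\[
\frac{|U|}N=O\Big(\frac{\bar J^2}{m^4R}+\frac{\sqrt\delta}{m^2\sqrt R}\Big).
\]
\end{lem}

\begin{proof}
Assume that $U$ is not empty. Take $h$ and $(S,X,\Pi)$ from Lemma \ref{lem:coupling} with $a=2^{-14}m$. Let $\xi'$ and $\xi''$ be standard Gaussian vectors, independent of each other and of $(S,X,\Pi)$. Define
\[
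\xi=-X+(\mathrm{Id}-\Pi)\xi'+(\Pi-\Pi^2)^{1/2}\xi''.
\]
Given $(S,X,\Pi)$, this vector is Gaussian with mean $-X$ and covariance $\mathrm{Id}-\Pi$. By Lemma \ref{lem:coupling}(i), $\E\exp\ip y\xi=\exp(\|y\|_2^2/2)$ for every $y$. So $\xi$ is standard Gaussian, and
\begin{equation}\label{eq:same}
\E F(\xi)=\E F(\xi'),\qquad \E\|\xi-\xi'\|_2^2=2\,\E\tr\Pi.
\end{equation}

Let $(\hat c_v,\hat d_v)$ be the coordinates at $v$ of $p^{j}(\xi')$, where $j=\mathbf 1_S(v)$. Let $p$ be the point given by \eqref{eq:splice} for $p^0(\xi')$, $p^1(\xi')$ and $S$. Since $|d_v-\hat d_v|\le\min\{2,\rho_v(S)\}$,
\[
|\xi_v|\,|d_v-\hat d_v|\le|\xi_v'|\,\rho_v(S)+(\xi_v-\xi_v')^2+\tfrac12\rho_v(S).
\]
The inequality $F(\xi)\le H(p,\xi)$ therefore gives
\begin{equation}\label{eq:four}
F(\xi)\le\sum_v(\hat c_v+\xi_v'\hat d_v)+\ip{\xi-\xi'}{\hat d}+\sum_v\big(\tfrac32+|\xi'_v|\big)\rho_v(S)+\|\xi-\xi'\|_2^2.
\end{equation}
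We bound the expectations of the four terms in turn.

\emph{First term.} The set $S$ is independent of $\xi'$ and contains each vertex with probability $1/2$. So the expectation is the average of $\E H(p^j(\xi'),\xi')$ over $j=0,1$. By \eqref{eq:near}, it is at most $\E F(\xi')+\delta N$.

\emph{Second term.} The part involving $\xi''$ has mean zero, so the expectation is $-\E\ip X{\hat d}-\E\ip{\Pi\xi'}{\hat d}$. Independence, $\E X=0$ and Lemma \ref{lem:coupling}(iii) give
\[
\E\ip X{\hat d}=\sum_{v\in U}m_v\,\E[X_v\mathbf 1_S(v)]\ge\frac{a\,mR|U|}{8h}.
\]
For $v,x\in U$, let $\chi^j_{vx}=\E[d_v^j(\xi')\,\xi'_x]$. Bessel's inequality gives $\sum_x(\chi^j_{vx})^2\le1$, so $\|\chi^j\|_F\le\sqrt{|U|}$. By independence and Lemma \ref{lem:coupling}(iv),
\[
\big|\E\ip{\Pi\xi'}{\hat d}\big|
=\Big|\sum_{v,x\in U}\Big(\E[\mathbf 1_S(v)\Pi_{vx}]\,\chi^1_{vx}+\E[\mathbf 1_{V\setminus S}(v)\Pi_{vx}]\,\chi^0_{vx}\Big)\Big|
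\le\frac{2^9a^2R|U|}h.
\]

\emph{Third term.} By independence and Lemma \ref{lem:coupling}(ii), the expectation is at most
\[
3\sum_eJ_e\,\pr(e\in\partial S)\le\frac{9\bar J\sqrt{NR|U|}}{2h}.
\]

\emph{Fourth term.} By \eqref{eq:same} and Lemma \ref{lem:coupling}(iv), the expectation is at most $2\sqrt{|U|}\,\|\E\Pi\|_F\le2^9a^2R|U|/h$.

Take expectations in \eqref{eq:four}, cancel $\E F$ by \eqref{eq:same}, and multiply by $2h=12\sqrt{R/\delta}$. This gives
\[
\Big(\frac{am}4-2^{11}a^2\Big)R|U|\le12N\sqrt{R\delta}+9\bar J\sqrt{NR|U|}.
\]
The bracket equals $2^{-17}m^2$. One of the two terms on the right is at least half of the left side. Solving for $|U|$ in each case proves the lemma.
\end{proof}

The next lemma concerns only the network.

\begin{lem}[A Weakly Correlated Random Set]\label{lem:coupling}
Let $a,\delta\in(0,1]$, and let $U\subseteq V$ be non-empty, with $R\le G_\delta(v,v)\le2R$ on $U$. Put $h=6\sqrt{R/\delta}$. There are a random set $S\subseteq V$, a random vector $X$ supported on $U$, and a random symmetric matrix $\Pi$ supported on $U\times U$, such that $0\preceq\Pi\preceq\mathrm{Id}$ and the following hold.
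\begin{enumerate}
\item[(i)] $\E X=0$, $\E\|X\|_2^2=\E\tr\Pi$, and $\E\exp(\ip yX-\frac12\ip y{\Pi y})=1$ for all $y$.
\item[(ii)] $\pr(v\in S)=1/2$ for all $v\in V$, and $\sum_eJ_e\,\pr(e\in\partial S)\le\bar J\sqrt{8NR|U|}/(2h)$.
\item[(iii)] The numbers $\E[X_v\mathbf 1_S(v)]$ are non-negative, and their sum is at least $aR|U|/(8h)$.
\item[(iv)] If $Z$ is $\mathrm{Id}$, $\diag(\mathbf 1_S)$ or $\diag(\mathbf 1_{V\setminus S})$, then $\|\E[Z\Pi]\|_F\le2^8a^2R\sqrt{|U|}/h$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Scales.} Let $T$ be the restriction of $G_\delta$ to $U\times U$. Its eigenvalues lie in $(0,1/\delta]$, and $R|U|\le\tr T\le2R|U|$. For $k\in\mathbb Z$ and $t>0$, put
\begin{equation}\label{eq:fk}
f_k(t)=\begin{cases}\cos\big(\tfrac\pi2(\log_2t-k)\big)&\text{if }|\log_2t-k|<1,\\0&\text{otherwise,}\end{cases}
\qquad Q_k=f_k(T).
\end{equation}
Only finitely many $Q_k$ are non-zero. We have $\sum_kf_k^2=1$, and $t/2\le2^k\le2t$ wherever $f_k(t)\ne0$. Hence
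\begin{equation}\label{eq:frames}
\sum_kQ_k^2=\mathrm{Id},\qquad \tfrac12T\preceq\sum_k2^kQ_k^2\preceq2T,\qquad \sum_k4^kQ_k^2\preceq4T^2.
\end{equation}

\emph{Construction.} Let the $B_k$ be independent standard Gaussian vectors in $\R^U$. Let $\tau$ be uniform on $[-h,h]$ and independent of them. On $U$, define
\[
\phi=\sum_k2^kQ_kB_k,\qquad \phi^{>k}=\sum_{j>k}2^jQ_jB_j.
\]
Extend $\phi$ to $V$ as $G_\delta y$, where $y$ equals $T^{-1}\phi$ on $U$ and vanishes elsewhere. Then $\ip\phi{G_\delta^{-1}\phi}=\ip{\phi|_U}{T^{-1}\phi|_U}$. By \eqref{eq:frames},
\begin{equation}\label{eq:energy}
\E\sum_ew_e(\nabla_e\phi)^2\le\E\ip{\phi|_U}{T^{-1}\phi|_U}\le4\tr T\le8R|U|.
\end{equation}
Let $\ell_k=2^7\sqrt{2^kR}$. For $x\in U$, let $\iota_k(x)$ be the indicator of the event $|\phi_x^{>k}-\tau|\le\ell_k$. Set
\[
S=\{v\in V:\phi_v>\tau\},\qquad X=a\sum_kQ_k\diag(\iota_k)B_k,\qquad \Pi=a^2\sum_kQ_k\diag(\iota_k)Q_k.
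\]
By \eqref{eq:frames}, $0\preceq\Pi\preceq a^2\,\mathrm{Id}$.

(i) The vector $\iota_k$ depends only on $\tau$ and on the $B_j$ with $j>k$. Given these variables, the $k$-th term of $X$ is a centered Gaussian vector whose covariance is the $k$-th term of $\Pi$. Integrating out the $B_k$ in increasing order of $k$ gives all three identities.

(ii) The variable $\phi_v-\tau$ is symmetric and has no atom, so $\pr(v\in S)=1/2$. Also $\pr(e\in\partial S)\le\E|\nabla_e\phi|/(2h)$. The second claim follows from the Cauchy--Schwarz inequality, \eqref{eq:Jbar} and \eqref{eq:energy}.

(iii) Fix $k$ and $v,x\in U$. The average of $\iota_k(x)\mathbf 1_S(v)$ over $\tau$ is
\[
\frac1{2h}\,\mathrm{Leb}\big\{t\in[-h,h]:\ |\phi_x^{>k}-t|\le\ell_k,\ t<\phi_v\big\}.
\]
This is a Lipschitz function of $B_k(x)$. It depends on $B_k(x)$ only through $\phi_v$, in which $B_k(x)$ has coefficient $2^kQ_k(v,x)$. Gaussian integration by parts gives
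\begin{equation}\label{eq:gain}
\E[X_v\mathbf 1_S(v)]=\frac a{2h}\sum_{k,x}2^kQ_k(v,x)^2\;\pr\big(|\phi_v|\le h,\ |\phi_v-\phi_x^{>k}|\le\ell_k\big)\ge0.
\end{equation}

We bound the failure of each condition in \eqref{eq:gain}. First, $\E\phi_v^2\le4(T^2)_{vv}\le8R/\delta$, so $\pr(|\phi_v|>h)\le1/4$. Second, Lemma \ref{lem:comm} and \eqref{eq:energy} give
\[
\sum_{k,v,x}Q_k(v,x)^2\,\E(\phi_v-\phi_x)^2\le640R^2|U|.
\]
Moreover, $\E(\phi_x-\phi_x^{>k})^2=\sum_{j\le k}4^j(Q_j^2)_{xx}\le2^k\cdot4R$. With \eqref{eq:frames}, this gives
\[
\sum_{k,v,x}Q_k(v,x)^2\,\E(\phi_x-\phi_x^{>k})^2\le16R^2|U|.
\]
Since $2^k/\ell_k^2=2^{-14}/R$, Chebyshev's inequality yields
\[
\sum_{k,v,x}2^kQ_k(v,x)^2\,\pr\big(|\phi_v-\phi_x^{>k}|>\ell_k\big)\le\frac{2\,(640+16)}{2^{14}}\,R|U|\le\frac{R|U|}8.
\]
Finally, $\sum_{k,v,x}2^kQ_k(v,x)^2\ge R|U|/2$. So the sum of \eqref{eq:gain} over $v\in U$ is at least
\[
\frac a{2h}\Big(\frac34\cdot\frac12-\frac18\Big)R|U|=\frac{aR|U|}{8h}.
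\]

(iv) Averaging over $\tau$ gives $\E\iota_k(x)\le\ell_k/h$. For any deterministic matrix $\chi$ on $U\times U$,
\begin{align*}
\Big|\sum_{v,y}\E[Z\Pi]_{vy}\,\chi_{vy}\Big|
&=a^2\Big|\sum_{k,v,x}\E[Z_{vv}\,\iota_k(x)]\;Q_k(v,x)\,(\chi Q_k)(v,x)\Big|\\
&\le\frac{a^2}h\Big(\sum_k\ell_k^2\|Q_k\|_F^2\Big)^{1/2}\Big(\sum_k\|\chi Q_k\|_F^2\Big)^{1/2}.
\end{align*}
By \eqref{eq:frames}, the first sum is at most $2^{16}R^2|U|$ and the second equals $\|\chi\|_F^2$. Taking $\chi=\E[Z\Pi]$ completes the proof.
\end{proof}

\begin{lem}[Localization of the Scales]\label{lem:comm}
With $T$ and $Q_k$ as above, every $\psi\in\R^U$ satisfies
\[
\sum_k\sum_{v,x\in U}Q_k(v,x)^2(\psi_v-\psi_x)^2\le80R\,\ip\psi{T^{-1}\psi}.
\]
\end{lem}

\begin{proof}
The matrix $T^{-1}$ is a Schur complement of $\Delta+\delta\,\mathrm{Id}$. Eliminating one vertex at a time preserves symmetry, non-positive off-diagonal entries and non-negative row sums. Hence there are $\omega_e\ge0$ and $\nu_x\ge0$, indexed by the pairs and the points of $U$, such that
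\[
\mathcal E(f,g):=\ip f{T^{-1}g}=\sum_e\omega_e\,\nabla_ef\,\nabla_eg+\sum_x\nu_xf_xg_x.
\]

We first show that, for $t,t'>0$,
\begin{equation}\label{eq:lip}
\sum_k\big(f_k(t)-f_k(t')\big)^2\le10\,tt'\Big(\frac1t-\frac1{t'}\Big)^2.
\end{equation}
Assume that $s=t'/t\le1$. By \eqref{eq:fk}, $(f_k(t))_k$ is a non-negative unit vector that moves at speed $\pi/2$ in the variable $\log_2t$. So the left side is at most $\min\{2,(\frac\pi2\log_2s)^2\}$. For $s\ge1/2$ we have $|\log_2s|\le2(1-s)$, and for $s\le1/2$ we have $2\le8(1-s)^2$. The left side is therefore at most $10(1-s)^2$. The right side equals $10(1-s)^2/s$, which proves \eqref{eq:lip}.

Let $(q_i)$ be an orthonormal eigenbasis of $T$, with eigenvalues $t_i$. Put $\Psi=\diag(\psi)$ and $\Psi_{ij}=\ip{q_i}{\Psi q_j}$. The sum to be bounded equals
\begin{equation}\label{eq:commutator}
\sum_k\|Q_k\Psi-\Psi Q_k\|_F^2=\sum_{i,j}\Psi_{ij}^2\sum_k\big(f_k(t_i)-f_k(t_j)\big)^2
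\le10\sum_{i,j}t_it_j\Big(\frac1{t_i}-\frac1{t_j}\Big)^2\Psi_{ij}^2.
\end{equation}

Write $\bar f(e)$ for the average of $f$ over the two ends of $e$. Then $\nabla_e(fg)=\bar f(e)\nabla_eg+\bar g(e)\nabla_ef$. This product rule gives
\[
\Big(\frac1{t_i}-\frac1{t_j}\Big)\Psi_{ij}=\mathcal E(q_i,\psi q_j)-\mathcal E(\psi q_i,q_j)=b_{ij}-b_{ji},
\qquad b_{ij}=\sum_e\omega_e\,\nabla_eq_i\;\bar q_j(e)\,\nabla_e\psi.
\]
So \eqref{eq:commutator} is at most $40\sum_{i,j}t_it_jb_{ij}^2$.

Fix $j$, and consider the linear functional $f\mapsto\sum_e\omega_e\nabla_ef\,\bar q_j(e)\nabla_e\psi$. By the Cauchy--Schwarz inequality, its squared norm with respect to $\mathcal E$ is at most $\sum_e\omega_e\,\bar q_j(e)^2(\nabla_e\psi)^2$. The vectors $\sqrt{t_i}\,q_i$ are orthonormal for $\mathcal E$, so
\[
\sum_it_ib_{ij}^2\le\sum_e\omega_e\,\bar q_j(e)^2(\nabla_e\psi)^2.
\]
Finally, for $e=\{x,y\}$ we have $\sum_jt_j\bar q_j(e)^2\le\frac12(T_{xx}+T_{yy})\le2R$. Hence $\sum_{i,j}t_it_jb_{ij}^2\le2R\,\mathcal E(\psi,\psi)$, and the lemma follows.
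\end{proof}

The first inequality in \eqref{eq:splice} is one-sided, which leaves room for an entropy term.

\begin{cor}[Spin Systems]\label{cor:spin}
Let the spins $\sigma_v$ take values in finite sets, with energy
\[
\sum_vW_v(\sigma_v)+\sum_{e=\{x,y\}}W_e(\sigma_x,\sigma_y)+\sum_v\xi_v\,o_v(\sigma_v),\qquad 0\le W_e\le J_e,\quad |o_v|\le1.
\]
Then \eqref{eq:rounding} holds for the free energy $F$ at every temperature $\Theta\ge0$. In particular, along a recurrent sequence of networks with $\bar J$ bounded, every finite pointwise limit of the functions $t\mapsto\bar F(t\mathbf 1)/N$ is differentiable.
\end{cor}

\begin{proof}
To a law $\pi$ on configurations associate
\[
c_v=\E_\pi\Big[W_v+\frac12\sum_{e\ni v}W_e\Big]-\Theta\,\mathrm{Ent}_\pi(\sigma_v\mid\sigma_1,\dots,\sigma_{v-1}),\qquad d_v=\E_\pi[o_v],
\]
where $\mathrm{Ent}$ is conditional Shannon entropy. By the chain rule and the Gibbs variational principle, $\inf_pH(p,\xi)$ is the free energy.

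Given $\pi^0$, $\pi^1$ and $S$, take the product of the marginal of $\pi^1$ on $S$ and the marginal of $\pi^0$ on $V\setminus S$. Conditioning on fewer spins cannot decrease entropy. So \eqref{eq:splice} holds with $J_{v,e}=J_e/2$ for $v\in e$, and Proposition \ref{prop:rounding} applies.

A constant field can be absorbed into the $W_v$. Hence, at every point, the second difference of the limit with step $\delta/2$ is $o(\delta)$. A concave function with this property is differentiable.
\end{proof}

\begin{rem}\label{rem:beyond}
The Imry--Ma argument starts from regions whose boundary energy is at most a constant times the square root of their volume. Corollary \ref{cor:spin} does not rely on this comparison.

On the grid $[2^n]^2$, give row or column number $x$ the level $j$ if $2^{j-1}$ is the largest power of two dividing $x$. Give its edges $w_e=2^j$ and $J_e=2^jj^{-2/3}$. Then $\bar J^2\le4\sum_jj^{-4/3}$. The local limit is a network on $\mathbb Z^2$ whose conductances are identically distributed, with $\pr(w_e\ge t)\le2/t$. Such networks are recurrent, with no independence required \cite{berger}. So the corollary applies.

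On the other hand, let $S$ be a connected set that contains no full row or column. It meets at least $\sqrt{|S|}$ consecutive rows or columns, and each of them contains an edge of $\partial S$. Summing over levels shows that $\sum_{e\in\partial S}J_e$ is at least a constant times $|S|^{1/2}(\log|S|)^{1/3}$.
\end{rem}

\begin{thebibliography}{99}
\bibitem{altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem{ks} N.~Khan and V.~Subramanian, ``A strong duality result for constrained POMDPs with multiple cooperative agents,'' arXiv:2303.14932, 2023.
\bibitem{ks2} N.~Khan and V.~Subramanian, ``Cooperative multi-agent constrained POMDPs: Strong duality and primal-dual reinforcement learning with approximate information states,'' arXiv:2307.16536, 2023.
\bibitem{everett} H.~Everett, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Operations Research}, vol.~11, pp.~399--417, 1963.
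\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar, ``Approximate primal solutions and rate analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19, pp.~1757--1780, 2009.
\bibitem{mara} T.~Parshakova, Y.~Bai, G.~van Ryzin, and S.~Boyd, ``Multiple approximate-response agents (MARA): Fast near-optimal primal recovery for distributed optimization,'' arXiv:2503.12221, 2025.
\bibitem{chen} Z.~Chen, Y.~Zhou, and H.~Huang, ``On the hardness of constrained cooperative multi-agent reinforcement learning,'' in \emph{Proc. ICLR}, 2024.
\bibitem{calvo} M.~Calvo-Fullana, S.~Paternain, L.~F.~O. Chamon, and A.~Ribeiro, ``State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards,'' \emph{IEEE Trans. Automat. Control}, vol.~69, 2024.
\bibitem{aubin} J.-P. Aubin and I.~Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, pp.~225--245, 1976.
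\bibitem{vujanic} R.~Vujanic, P.~Mohajerin Esfahani, P.~J. Goulart, S.~Mari\'ethoz, and M.~Morari, ``A decomposition method for large scale MILPs, with performance guarantees and a power system application,'' \emph{Automatica}, vol.~67, pp.~144--156, 2016.
\bibitem{nair} R.~Nair, P.~Varakantham, M.~Tambe, and M.~Yokoo, ``Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs,'' in \emph{Proc. AAAI}, 2005.
\bibitem{qu} G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning for multiagent networked systems,'' \emph{Operations Research}, vol.~70, 2022.
\bibitem{amaya} S.~Amaya-Corredor, M.~Calvo-Fullana, and A.~Jonsson, ``Coordination graphs for constrained multi-agent reinforcement learning,'' arXiv:2606.02337, 2026.
\bibitem{imryma} Y.~Imry and S.-K. Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, vol.~35, pp.~1399--1401, 1975.
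\bibitem{aw} M.~Aizenman and J.~Wehr, ``Rounding effects of quenched randomness on first-order phase transitions,'' \emph{Comm. Math. Phys.}, vol.~130, pp.~489--528, 1990.
\bibitem{dhp} P.~Dario, M.~Harel, and R.~Peled, ``Quantitative disorder effects in low-dimensional spin systems,'' arXiv:2101.01711, 2021.
\bibitem{dingxia} J.~Ding and J.~Xia, ``Exponential decay of correlations in the two-dimensional random field Ising model,'' \emph{Invent. Math.}, vol.~224, pp.~999--1045, 2021.
\bibitem{dingwirth} J.~Ding and M.~Wirth, ``Correlation length of the two-dimensional random field Ising model via greedy lattice animal,'' \emph{Duke Math. J.}, vol.~172, 2023.
\bibitem{imbrie} J.~Z. Imbrie, ``The ground state of the three-dimensional random-field Ising model,'' \emph{Comm. Math. Phys.}, vol.~98, pp.~145--176, 1985.
\bibitem{dingzhuang} J.~Ding and Z.~Zhuang, ``Long range order for random field Ising and Potts models,'' arXiv:2110.04531, 2021.
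\bibitem{cassi} D.~Cassi, ``Phase transitions and random walks on graphs: A generalization of the Mermin--Wagner theorem to disordered lattices, fractals, and other discrete structures,'' \emph{Phys. Rev. Lett.}, vol.~68, pp.~3631--3634, 1992.
\bibitem{merkl} F.~Merkl and H.~Wagner, ``Recurrent random walks and the absence of continuous symmetry breaking on graphs,'' \emph{J. Stat. Phys.}, vol.~75, pp.~153--165, 1994.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bs} I.~Benjamini and O.~Schramm, ``Recurrence of distributional limits of finite planar graphs,'' \emph{Electron. J. Probab.}, vol.~6, 2001.
\bibitem{lp} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{ggn} O.~Gurel-Gurevich and A.~Nachmias, ``Recurrence of planar graph limits,'' \emph{Ann. of Math.}, vol.~177, pp.~761--781, 2013.
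\bibitem{akt} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol.~4, pp.~259--264, 1984.
\bibitem{eldanlehec} R.~Eldan and J.~Lehec, ``Bounding the norm of a log-concave vector via thin-shell estimates,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116, Springer, 2014.
\bibitem{berger} N.~Berger, ``Transience, recurrence and critical behavior for long-range percolation,'' \emph{Comm. Math. Phys.}, vol.~226, pp.~531--558, 2002.
\end{thebibliography}
\end{document}
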